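# On Finding a Basis in Which Almost All Crossover Steps Are Nearly Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo's procedure converts a pair of primal and dual optimal solutions into an optimal basis by removing d "defects" one at a time, and each step may change the basis. We show that one basis suffices for almost all of these steps, up to a small tolerance. A randomized parallel algorithm moves the pair within the optimal faces and finds a basis in which (1−ε)d defects can be removed in any combination, with no sign constraint violated by more than a relative amount θ. For n variables, ε ≥ 1/(2n) and θ ≥ e^{−n}, it takes time (ε⁻¹ log n)^{O(1)} log(1/θ) in a real arithmetic model, regardless of degeneracy and conditioning. Both the move and the tolerance are necessary: without the move only O(√d) steps may be independent, and without the tolerance only 2d/3. We do not obtain an exactly optimal basis in polylogarithmic time.

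Subject classification: Programming, Linear, Algorithms and Theory

## Introduction

Megiddo [14] showed that an optimal basis can be recovered in strongly polynomial time from optimal solutions of both the primal and the dual problem. His procedure is now called crossover [4]. He pointed out that its running time is governed by degeneracy. Later work reduced the arithmetic of such procedures [2, 6], and strongly polynomial algorithms for linear programming itself have recently been announced (see [12]). The sequential nature of crossover remains a practical limitation [15]. Since linear programming is P-hard [10], one may suspect that degeneracy makes the steps of crossover depend on each other in an essential way. We study how much of this dependence can be avoided.

Let x and y be optimal, let s be the vector of dual slacks, and let B be a basis. A *defect* is a nonbasic index j with x_j > 0 or a basic index j with s_j > 0. A basis with no defects is optimal. To *push* a defect of the first kind is to decrease x_j toward zero while the other nonbasic variables stay fixed. To push one of the second kind is to decrease s_j toward zero while the other basic slacks stay fixed. Crossover pushes one defect at a time and pivots when a sign constraint intervenes.

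Call a set J of defects *θ-free* if every combination of partial or complete pushes of members of J gives vectors

$$x' \ge -\theta x, \qquad s' \ge -\theta s .$$

The equations and the complementary slackness conditions are kept exactly in our construction. If the pushes are shortened by the factor 1/(1+θ), the sign constraints also hold exactly, and we get a |J|-dimensional box of optimal pairs.

Let d be the sum of the dimensions of the smallest primal face containing x and the smallest dual face containing y. This is the number of steps that Megiddo's procedure may need. Our first theorem describes two obstacles.

**Theorem 0.1.** *For infinitely many d there are linear programs with O(d) variables, having the optimal pair x = (1,…,1), y = 0 with this value of d, and with the following properties (one family for each).*

(a) *If x̄ ≥ x/ρ is optimal and θ ≤ 1, then in every basis a θ-free set at x̄ has at most 12ρ√d members.*

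(b) *If x̄ is optimal, θ < 1, and some basis has a θ-free set at x̄ with more than 2d/3 members, then 0 < x̄_j ≤ 2θ for some j.*

So a large free set may require a positive tolerance, and a move of order log d + log(1/θ) on the logarithmic scale. The main theorem says that a move longer only by a factor (ε⁻¹ log n)^{O(1)} always suffices, and that it can be made quickly.

Our model is a parallel machine with polynomially many processors. Real arithmetic, comparisons, square roots, exponentials, logarithms and drawing a uniform random number take unit time. We make no claim about bit complexity.

**Theorem 0.2.** *Let 1/(2n) ≤ ε ≤ 1/2 and e^{−n} ≤ θ ≤ 1/2, where n is the number of variables. In the model above there is a randomized algorithm with running time*

$$R = (\varepsilon^{-1}\log n)^{O(1)}\,\log(1/\theta)$$

*which, given optimal x and y, finds the following with probability at least 1 − 1/n:*

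(i) *optimal solutions x̄ and ȳ with e^{−R}x ≤ x̄ ≤ e^{R}x and e^{−R}s ≤ s̄ ≤ e^{R}s;*

(ii) *a basis in which this pair has exactly d defects;*

(iii) *a θ-free set containing at least (1−ε)d of them.*

For ε < 1/d all the defects are θ-free, and R is polynomial. For constant ε and θ = n^{−O(1)}, R is polylogarithmic.

If the move is not bounded, the existence of such a basis is classical. One approaches a complete flag of faces, near which a polytope is projectively close to a simplex (compare Benzécri [3]). That construction has d successive levels, and the size of its move depends on the data. At a fixed point the question concerns cubes in sections of polytopes, and the square root in Theorem 0.1(a) is the one found by Figiel and Johnson [11] for subspaces of ℓ∞ⁿ. We know of no earlier result that gives a proportional number of independent directions within polylogarithmic distance, even without an algorithm.

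The proof borrows several tools. Random walks that drive a point toward a face were used by Lovett and Meka [13], and walks shaped by John's ellipsoid appear in [7]. We compute that ellipsoid by the iteration of Cohen, Cousins, Lee and Yang [9]. The symmetry argument in Proposition 1.7 is a backward analysis in the spirit of Clarkson [8]. The final selection adapts the Caro–Wei argument for independent sets [1].

## 1. The results

We use the pair of problems

$$(P)\quad \max\{c^Tx : Ax=b,\ x\ge 0\}, \qquad (D)\quad \min\{b^Ty : s=A^Ty-c\ge 0\},$$

where A ∈ R^{m×n} has rank m. Determinants, inverses, ranks and greedy column bases can be computed in parallel time O(log² n) [5]. "With high probability" means with probability 1 − n^{−C} for any prescribed constant C.

A *chart* of a d-dimensional affine subspace 𝒜 ⊆ Rⁿ is a set N of d coordinates whose values determine a point of 𝒜. A set J ⊆ N is *θ-free* at x̄ ∈ 𝒜 if the conditions

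$$x'\in\mathcal A,\qquad 0\le x'_j\le \bar x_j\ \ (j\in J),\qquad x'_j=\bar x_j\ \ (j\in N\setminus J)$$

imply x′ ≥ −θx̄. We consider two auxiliary problems.

**Problem 1.1.** Given an affine subspace 𝒜 ⊆ Rⁿ of dimension d and a positive x ∈ 𝒜, find a positive x̄ ∈ 𝒜, a chart N, and a set J ⊆ N that is θ-free at x̄ with |J| ≥ (1−ε)d.

**Problem 1.2.** Given a linear subspace L ⊆ Rⁿ of dimension d and a positive x ∈ L, find k ≥ (1−ε)d positive vectors z¹,…,z^k ∈ L and indices i₁,…,i_k such that

$$z^l_{i_j}\le\theta\, z^j_{i_j}\qquad (l\ne j). \tag{1}$$

An algorithm for either problem is *fast* if, for some R of the form in Theorem 0.2, it runs in time R and with high probability returns a solution whose vectors lie between e^{−R}x and e^{R}x. In Problem 1.1 the parameters range as in Theorem 0.2. In Problem 1.2 we allow ε ≥ n⁻³ and θ ≥ e^{−3n}. Repeating a coordinate changes neither problem, so we may increase n when convenient.

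We prove Theorem 0.2 first. It follows from the three propositions below.

**Proposition 1.3.** *A fast algorithm for Problem 1.1 yields Theorem 0.2.*

*Proof:* Let P and Q be the supports of x and s. They are disjoint. Apply the algorithm to the two affine spaces

$$\{x'_P : A_Px'_P=b\},\qquad \{(A^Ty'-c)_Q : A_j^Ty'=c_j \text{ for all } j\notin Q\}.$$

Their dimensions add up to d. The resulting x̄ and s̄ have supports P and Q, so they are optimal by complementary slackness. Let N_P and N_Q be the two charts.

The columns in P∖N_P form a basis of the column space of A_P. Extend them, using columns outside Q, to a basis of the span of all columns outside Q. Since N_Q is a chart, adding its columns gives a basis B of A. The defects of B are exactly N_P ∪ N_Q. Pushes in B are the corresponding changes of chart coordinates, so the union of the two θ-free sets is θ-free. ∎

The next reduction needs a well-conditioned basis.

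**Lemma 1.4.** *Given n vectors, one can select, with high probability and in polylogarithmic time, a basis of their span in which each of them has coefficients of absolute value n^{O(log n)}.*

*Proof:* Let the vectors φ_i span a space of dimension e ≥ 1. Use the inner product in which Σφ_iφ_iᵀ is the identity, so that ‖φ_i‖ ≤ 1. Draw ⌈e/2⌉ independent samples with probabilities ‖φ_i‖²/e. Keep each sample whose squared distance from the span of the other samples is at least 1/(4n).

The squared distances of all the φ_i from a subspace of dimension at most e/2 sum to at least e/2. Those below 1/(4n) contribute at most e/4. Hence each sample is kept with probability at least 1/4. The kept vectors are independent, and a vector of norm t in their span has coefficients at most 2t√n.

Project orthogonally to the kept vectors and repeat. The expected dimension shrinks by the factor 7/8, so O(log n) rounds suffice with high probability. If the later rounds give coefficients at most α, this round gives coefficients at most 2√n(1+nα). ∎

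**Proposition 1.5.** *A fast algorithm for Problem 1.2 yields one for Problem 1.1.*

*Proof:* We may assume d ≥ 1. Let L be the span of {(1,x′) : x′ ∈ 𝒜}, and give the new coordinate the index 0. For a large constant C₀ put

$$K=\lceil C_0\varepsilon^{-1}\log n\rceil,\qquad \tau=\theta\, n^{-C_0\log n}.$$

Solve Problem 1.2 in L with parameters ε/(8(K+1)) and τ². Write I = {i₁,…,i_k} and e = d+1−k. By (1) the vectors z^j are linearly independent, so 0 ≤ e ≤ ε(d+1)/(8(K+1)).

We *enlarge* some of the z^j by the factor 1/τ. We always enlarge one whose 0th coordinate is largest. If e > 0, we also enlarge each vector independently with probability ε/8. Condition (1) now holds with τ in place of θ. Let z̄ = Σz^j, and for a set S of coordinates write

$$\|h\|_S=\max_{i\in S}|h_i|/\bar z_i .$$

We omit S when it contains all coordinates.

The matrix (z^l_{i_j}/z̄_{i_j}) has row sums 1 and off-diagonal entries at most τ. Its inverse therefore has ℓ∞ operator norm at most 2. Thus each h ∈ L can be written as

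$$h=\sum_j\lambda_jz^j+h^0,\qquad h^0_I=0,\qquad |\lambda_j|\le 2\|h\|_I .$$

Apply Lemma 1.4 to the functionals h ↦ h_i/z̄_i on the e-dimensional space {h ∈ L : h_I = 0}. This selects a set E of e coordinates. Then N₀ = I ∪ E is a chart of L, and

$$\|h\|\le\Delta\,\|h\|_{N_0}\quad (h\in L),\qquad \Delta=n^{O(\log n)}. \tag{2}$$

Call j *good* if z^j was not enlarged and ‖z^j‖_E ≤ τ. A good j also satisfies z^j₀ ≤ τz̄₀. Let J = {i_j : j good}.

If e = 0, then |J| = d. Suppose e > 0, so that εd ≥ 4(K+1). With high probability at most εd/2 vectors are enlarged at random. Also with high probability, for every coordinate, one of the K vectors that were largest in that coordinate is enlarged. Each member of E then disqualifies at most K of the other vectors. Hence

$$|J|\ge d-e(K+1)-\varepsilon d/2\ge(1-\varepsilon)d .$$

For good j, let u^j ∈ L agree with z̄ at i_j and vanish on the rest of the chart. Then ‖u^j − z^j‖_{N₀} ≤ nτ, so by (2)

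$$\|u^j-z^j\|\le n\Delta\tau . \tag{3}$$

We need the index 0 to belong to the chart. Note that 0 ∉ J. If 0 ∉ N₀, write h₀/z̄₀ = Σ_{l∈N₀} β_l h_l/z̄_l on L. Here Σβ_l = 1 and Σ|β_l| ≤ Δ, so some β_l is at least 1/(n+1). This l is not in J, because (3) gives |β_{i_j}| ≤ τ + nΔτ for good j. Replace l by 0 in N₀, and redefine the u^j for the new chart. Then (2) and (3) hold with (n+1)(1+Δ)Δ in place of Δ.

Finally let x̄ be z̄/z̄₀ without its 0th coordinate, and let N = N₀∖{0}. The points obtained by pushing J correspond to (z̄ − Σλ_ju^j)/z̄₀ with 0 ≤ λ_j ≤ 1. By (3),

$$\bar z-\sum\lambda_ju^j\ \ge\ \bar z-\sum\lambda_jz^j-n^2\Delta\tau\,\bar z\ \ge\ -\theta\bar z .\qquad ∎$$

It remains to solve Problem 1.2. For a positive vector p and a set Z of coordinates, define quadratic forms on L by

$$H_{p,Z}(h)=\sum_{i\in Z}h_i^2/p_i^2,\qquad H_p=H_{p,\{1,\dots,n\}} .$$

Fix a basis of L and put V(p) = −½ log det H_p. Up to a constant, this is the logarithm of the volume of the Dikin ellipsoid at p. It is nondecreasing in p, and V(tp) = V(p) + d log t.

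If no coordinate of p falls by more than a factor e^Γ, then V falls by at most dΓ. The following lemma nearly attains this bound. Its error is a small fraction of d rather than of n, which matters because n may be much larger than d.

**Lemma 1.6.** *For every constant C there is a constant C′ with the following property. Let r_p(Z) be the number of eigenvalues of H_p⁻¹H_{p,Z} that exceed n^{−C′}. Suppose n^{−C} ≤ η ≤ 1/2 and C′η⁻² log n ≤ Γ ≤ n^C. Given a positive p ∈ L and a set Z, one can compute in time Γ(η⁻¹ log n)^{O(1)} a positive vector p′ = Lower(p,Z) in L such that, with probability at least 1 − n^{−C},*

(a) *e^{−Γ}p ≤ p′ ≤ n^{C′}p;*

(b) *p′_i ≥ p_i/2 for i ∈ Z;*

(c) *V(p′) ≤ V(p) − (d − r_p(Z) − ηd)Γ.*

*Proof:* Scale the coordinates so that p = **1**, and write r = r_p(Z). With a large constant C₁, set

$$\Lambda=n^{C+2},\quad \zeta=\eta/32,\quad \delta=\frac{\zeta}{C_1\sqrt{\log n}},\quad \kappa=\eta\delta^2/32,\quad K=\lceil 2\kappa^{-1}\log n\rceil .$$

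Let F = Λ²H_{**1**,Z}. We run a random walk z, starting at **1**.

*Weights.* At the current z, let a_i be the functional h ↦ h_i/z_i on L. For w > 0 put

$$M(w)=F+\sum_iw_ia_ia_i^T,\qquad \sigma_i(w)=a_i^TM(w)^{-1}a_i,\qquad f_z(w)=\log\det M(w)-\sum_iw_i .$$

Following [9], start with w¹ = (d/n)**1** and iterate w_i^{k+1} = w_i^kσ_i(w^k). Every iterate has entries at most 1 and sum at most d. Let w̄ be the average of w¹,…,w^K, and write M = M(w̄) and σ_i = σ_i(w̄).

The function 1/σ_i(w) is the minimum of hᵀM(w)h subject to a_i(h) = 1. It is therefore concave, and log σ_i is convex. By telescoping, log σ_i ≤ K⁻¹ log n. The function Σw_iσ_i(w) = d − tr(FM(w)⁻¹) is concave, which gives Σw̄_iσ_i ≥ Σw̄_i − d/K. Thus

$$\sigma_i\le1+\kappa,\qquad \sum_i\bar w_i(1-\sigma_i)\le\kappa d . \tag{4}$$

The function f_z is concave, with partial derivatives σ_i − 1 at w̄. So (4) implies

$$f_z(\bar w)\ge f_z(w)-2\kappa d\qquad\text{whenever } \textstyle\sum w_i\le d. \tag{5}$$

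*The step.* With independent random signs, let

$$g=M^{-1}\Big(\sum_i\pm\sqrt{\bar w_i}\,a_i+\Lambda\sum_{i\in Z}\pm z_ia_i\Big).$$

Its covariance is M⁻¹. Hence ξ_i = a_i(g) is a sum of independent signed terms, with variance σ_i. If |δξ_i| ≤ ζ for all i, replace z by z + δg. Otherwise stay at z. Take T steps, where S = δ²T lies between 2Γ(1−η/3) and 2Γ(1−η/4), and return z.

With high probability the walk never stays. By symmetry each z_i is a positive martingale, so Doob's inequality gives z ≤ Λ**1** at all times, except with probability n^{−C−1}. For i ∈ Z, each step of z_i has variance at most δ²/Λ², and Chebyshev's inequality gives (b). We work on the intersection of these events.

*The coordinates.* For |t| ≤ ζ we have

$$-t+(\tfrac12-\zeta)t^2\le-\log(1+t)\le-t+(\tfrac12+\zeta)t^2. \tag{6}$$

The variables ξ_i and ξ_i² − σ_i are martingale differences with uniformly subexponential tails. By Bernstein's inequality, their sums over the T steps are O(√(T log n)) with high probability. Therefore, at the end,

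$$-\log z_i\le(\tfrac12+\zeta)(1+\kappa)S+O(\sqrt{\Gamma\log n})\le\Gamma .$$

This proves (a).

*The volume.* Let Φ = f_z(w̄), with w̄ recomputed at each point. By the Cauchy–Binet formula, log det(F + Σw̄_ie^{2u_i}a_ia_iᵀ) is convex in u. Its partial derivatives at u = 0 are 2w̄_iσ_i. By (5) and (6), one step therefore increases Φ by at least

$$\sum_i\bar w_i\sigma_i\big(-2\delta\xi_i+(1-2\zeta)\delta^2\xi_i^2\big)-2\kappa d. \tag{7}$$

Since w̄_i ≥ 1/(nK) and z ≤ Λ**1**, we have M ⪰ F + (nKΛ²)⁻¹H_**1**. Diagonalizing F relative to H_**1** gives

$$\operatorname{tr}(FM^{-1})\le r+d\,nK\Lambda^4n^{-C'}\le r+\kappa d .$$

Using σ² ≥ 2σ − 1 and (4), we obtain

$$\sum_i\bar w_i\sigma_i^2\ge\sum_i\bar w_i\sigma_i-\kappa d\ge d-r-2\kappa d .$$

The coefficients w̄_iσ_i sum to at most d. Summing (7) and applying Bernstein's inequality again, we find that Φ increases in total by at least

$$S(d-r)-\eta Sd/4-O(d\sqrt{\Gamma\log n}).$$

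At the start, (5) with w = (d/n)**1** gives Φ ≥ −2V(**1**) − O(d log n). At the end, M ⪯ (1+Λ⁴)H_z gives Φ ≤ −2V(z) + O(d log n). Statement (c) follows when C′ is large. ∎

One call of Lower does not yield a vector z^j, because it may leave as many as ηd unwanted directions large. We shall distribute this error over many randomly chosen coordinates, so that each bears a negligible share of it.

**Proposition 1.7.** *There is a fast algorithm for Problem 1.2.*

*Proof:* We may assume ε ≤ 1/100 and θ < 1/n. After rescaling ε, it suffices to obtain k ≥ (1−30ε)d. Fix a large constant C, and let C′ be given by Lemma 1.6. Set

$$\ell=\lceil\log_2n\rceil+1,\qquad \varepsilon_1=\varepsilon^2/\ell,\qquad \eta=\varepsilon\varepsilon_1/8,\qquad \nu=\lceil\varepsilon^{-2}\rceil,$$

$$D=n^{3+(C'+4)\ell},\qquad W=D/\theta,\qquad \Gamma=C'\eta^{-2}\log n+\varepsilon^{-1}\nu\log W,\qquad \beta=4\Gamma/\eta .$$

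All calls of Lower use these values of η and Γ. There will be polynomially many calls, so with high probability they all satisfy (a)–(c).

*Step 1: a potential.* Let x⁰ be the given point, and define

$$\Psi(p)=V(p)+d\beta\log\sum_i(x^0_i/p_i)^{1/\beta}.$$

If t = min p_i/x⁰_i, then V(p) ≥ V(x⁰) + d log t, and the second term is at least −d log t. Thus Ψ ≥ V(x⁰) everywhere, while Ψ(x⁰) = V(x⁰) + dβ log n.

The algorithm keeps a current point x, initially x⁰, and works in phases. It tests every output p′ of Lower. If Ψ(p′) ≤ Ψ(x) − ηdΓ, then p′ is *accepted*: it replaces x and a new phase begins. At most 4η⁻² log n points can be accepted.

Consider one phase. Scale the coordinates and shift V so that x = **1** and V(**1**) = 0. Let the weights π_i be proportional to (x⁰_i/x_i)^{1/β}, with Σπ_i = d. Put

$$\mu(p)=\sum_i\pi_i\log p_i,\qquad \pi(Z)=\sum_{i\in Z}\pi_i .$$

Every tested point will lie between e^{−2Γ}**1** and e^{2Γ}**1**. Since e^{−t} ≤ 1 − t + t² for |t| ≤ 1, such a point satisfies

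$$\Psi(p')-\Psi(\mathbf 1)\le V(p')-\mu(p')+4d\Gamma^2/\beta .$$

Hence every point that is not accepted satisfies

$$\mu(p')\le V(p')+2\eta d\Gamma. \tag{8}$$

*Step 2: trimming a vector.* Let p ∈ L with **1** ≤ p ≤ e^Γ**1**, and let S be a set of coordinates. Put Z_λ = {i : p_i ≤ e^λ}. There are at most n+1 distinct sets of this form.

The operation Trim(p,S) computes and tests Lower(**1**,Z_λ) for each of them. It also computes, tests and returns p′ = Lower(p,S). Call the operation *quiet* if all these calls satisfy (a)–(c) and no output is accepted. We claim that a quiet operation satisfies

$$\sum_i\pi_i\log(e^\Gamma p'_i/p_i)\le(|S|+8\eta d)\Gamma. \tag{9}$$

Every term on the left is nonnegative by (a).

To prove the claim, first take Z = Z_λ. The vector Lower(**1**,Z) has μ-value at least −(d − π(Z))Γ − d, by (a) and (b). Comparing this with (c) and (8) gives

$$\pi(Z_\lambda)\le r_{\mathbf 1}(Z_\lambda)+4\eta d .$$

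Write the eigenvalues of H_**1**⁻¹H_p as e^{−2α_j}. Then 0 ≤ α_j ≤ Γ and V(p) = Σα_j. Since H_p ⪰ e^{−2λ}H_{**1**,Z_λ}, at most d − r_**1**(Z_λ) of the α_j exceed λ + ½C′ log n. Therefore

$$V(p)\le\tfrac12C'd\log n+\int_0^\Gamma\big(d-\pi(Z_\lambda)+4\eta d\big)\,d\lambda\le\mu(p)+5\eta d\Gamma .$$

Now apply (8) and (c) to p′, using r_p(S) ≤ |S|:

$$\mu(p')\le\mu(p)-(d-|S|)\Gamma+8\eta d\Gamma .$$

This is (9).

*Step 3: sharing the error.* For positive vectors v and q, define

$$\operatorname{size}(v\mid q)=\Gamma^{-1}\sum_l\pi_l\max\{0,\log(v_l/q_l)\}.$$

The phase maintains a background vector q ∈ L and one positive vector v^i ∈ L for each coordinate i. Let ω be the average of size(v^i | q) under the distribution π/d. Initially q = **1** and v^i = e^Γn⁻³**1**, so ω ≤ d.

Perform ℓ rounds of the following kind.

1. Put N = ⌊ε₁d/(1+ω)⌋ and draw j₁,…,j_N independently from π/d.
2. Put q′ = q + v^{j₁} + ⋯ + v^{j_N}.
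3. For every i in parallel, put v′^i = n^{−C′−3} Trim(q′+v^i, {i,j₁,…,j_N}).
4. Replace q and the v^i by q′ and the v′^i.

Say that the phase is *interrupted* if some Trim is not quiet. Until that happens, induction using (a) and (b) gives

$$e^{-2\Gamma}\mathbf 1\le v^i\le e^\Gamma n^{-3}\mathbf 1,\qquad v^i_i\ge e^\Gamma/D. \tag{10}$$

Indeed, each argument of Trim is **1** plus at most ℓd+1 vectors satisfying the upper bound, so it lies between **1** and e^Γ**1**. Also, a round divides v^i_i by at most n^{C′+4}. For the analysis, set ω and μ(q) equal to zero from the moment of an interruption.

Fix the state before a round, and draw one more index j₀ from π/d. The vector and the set

$$p=q+\sum_{a=0}^Nv^{j_a},\qquad S=\{j_0,\dots,j_N\}$$

are symmetric in the N+1 samples. Let p′ = Trim(p,S), v = n^{−C′−3}p′ and q^a = p − v^{j_a}. Then v is the new vector for the index j₀, and q⁰ = q′.

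Suppose this Trim is quiet, so that v ≤ p/n³. If v_l > q^a_l, then v^{j_a}_l > p_l/2. For each coordinate l this holds for at most one a. For that a, the inequalities q^a_l ≥ 1 and p_l ≤ e^Γ give

$$\log(v_l/q^a_l)\le\log(e^\Gamma p'_l/p_l).$$

It follows from (9) that

$$\sum_{a=0}^N\operatorname{size}(v\mid q^a)\le N+1+8\eta d .$$

The distribution of the outcome of Trim depends only on p and S. Hence the N+1 terms, each multiplied by the indicator that this Trim is quiet, have equal expectations. The expectation for a = 0 bounds that of the new average ω′. Thus

$$\mathbb E\,\omega'\le1+\frac{8\eta d}{N+1}\le1+\varepsilon(1+\omega).$$

After ℓ rounds,

$$\mathbb E\,\omega\le\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon^\ell d\le1+4\varepsilon. \tag{11}$$

The background stays small. In one round,

$$\mu(q')-\mu(q)\le d\log(N+1)+\Gamma\sum_{a=1}^N\operatorname{size}(v^{j_a}\mid q),$$

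and the last sum has expectation Nω ≤ ε₁d. After ℓ rounds, therefore,

$$\mathbb E\,\mu(q)\le2\varepsilon^2d\Gamma. \tag{12}$$

*Step 4: selecting the vectors.* Suppose the phase was not interrupted. Define

$$G=\{l:q_l\le e^{\varepsilon\Gamma}\},\qquad O_i=\{l\in G:v^i_l\ge e^{(1-\varepsilon)\Gamma}\},\qquad o_i=\pi(O_i).$$

By (10), i ∈ O_i for every i ∈ G. Moreover,

$$d-\pi(G)\le\frac{\mu(q)}{\varepsilon\Gamma},\qquad \sum_i\pi_io_i\le\frac{d\,\omega}{1-2\varepsilon}. \tag{13}$$

At each of the times 1,…,ν, mark each i ∈ G independently with probability 1 − e^{−επ_i}. Let t_i be the first time at which i is marked, or ∞ if there is none. *Keep* i if t_i ≤ ν and t_l > t_i for every other l ∈ O_i. For each kept i, take the vector z^i = W^{t_i}v^i together with the index i.

These vectors satisfy (1). Let i and l be distinct kept indices. By (10), θz^i_i ≥ W^{t_i−1}e^Γ.

- If t_l < t_i, then z^l_i ≤ W^{t_i−1}e^Γ.
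- If t_l ≥ t_i, then i ∉ O_l, because l was kept. Hence z^l_i ≤ W^νe^{(1−ε)Γ} ≤ e^Γ.

In particular, the vectors are linearly independent, so their number k is at most d. They also lie between e^{−2Γ}**1** and e^{2Γ}**1**.

An index i ∈ G is kept with probability

$$(e^{\varepsilon\pi_i}-1)\sum_{t=1}^\nu e^{-\varepsilon o_it}\ \ge\ \pi_i\,\varphi(o_i),\qquad\text{where } \varphi(o)=\varepsilon\sum_{t=1}^\nu e^{-\varepsilon ot}.$$

The function φ is convex, φ(1) ≥ 1 − 2ε, and χ = −φ′(1) lies in [0,1]. Thus φ(o) ≥ 1 − 2ε + χ − χo.

Put k = 0 in an interrupted phase, and suppose that the probability of interruption is at most ε. Then (11), (12) and (13) give

$$\mathbb E\,k\ge(1-2\varepsilon+\chi)(1-3\varepsilon)d-\chi\,\frac{1+4\varepsilon}{1-2\varepsilon}\,d\ge(1-15\varepsilon)d .$$

Since k ≤ d, we have k ≥ (1−30ε)d with probability at least 1/2. The algorithm stops whenever k is this large. Otherwise it starts another phase at the same point.

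If instead the probability of interruption exceeds ε, then a point is accepted with probability at least ε/2, because failures of Lower are negligible.

In either case a phase stops the algorithm or accepts a point with probability at least ε/2. So O(ε⁻¹η⁻² log² n) phases suffice with high probability. A phase consists of ℓ rounds of parallel calls of Lower, and an accepted point changes each coordinate by a factor of at most e^{2Γ}. The running time and the logarithm of the total change are therefore both (ε⁻¹ log n)^{O(1)} log(1/θ). ∎

Propositions 1.3, 1.5 and 1.7 together prove Theorem 0.2.

*Proof of Theorem 0.1:* In both examples c = 0, and the solution set of Ax = b is an affine space containing **1**. The only dual-optimal solution is then y = 0, so all defects are primal. The coordinates come in pairs with sum 2, so every feasible x̄ satisfies x̄ ≤ 2·**1**.

(a) Let d be a power of two, and let U be a symmetric orthogonal d × d matrix with entries ±1/√d. Take the affine space

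$$\{(\mathbf 1+h,\ \mathbf 1-h,\ \mathbf 1+Uh,\ \mathbf 1-Uh):h\in R^d\}.$$

Let J be θ-free at x̄, and let g^j be the displacement caused by a complete push of j ∈ J. Under all combinations of pushes, every coordinate stays in [−2,4]. Hence Σ_j|g^j_i| ≤ 6 for every i, and

$$\sum_{j\in J}\|g^j\|_1\le24d .$$

Each g^j has an entry of absolute value x̄_j ≥ 1/ρ. We also have ‖Uh‖₁ ≥ √d‖h‖∞ and ‖h‖₁ ≥ √d‖Uh‖∞. So ‖g^j‖₁ ≥ 2√d/ρ, and |J| ≤ 12ρ√d.

(b) Take the product of d/3 octahedra. Each factor has the eight coordinates 1 + aᵀh, where h ∈ R³ and a ranges over {−1,1}³. The nonbasic variables include exactly three coordinates of each factor, with linearly independent sign vectors. If |J| > 2d/3, then J contains all three in some factor. Call them t₁, t₂, t₃, with sign vectors a₁, a₂, a₃.

The remaining antipodal pair of sign vectors has the form ±a₁ ± a₂ ± a₃. After renumbering, this factor therefore has a coordinate equal to

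$$t_1+t_2+t_3-2\qquad\text{or}\qquad t_1+t_2-t_3 .$$

In the first case, pushing all three variables makes this coordinate −2, which is less than −2θ. So the second case holds. Pushing t₁ and t₂ then makes the coordinate −t̄₃, and hence 0 < t̄₃ ≤ 2θ. ∎

## 2. Conclusion

Degeneracy determines how many defects crossover has to remove. Theorem 0.2 shows that it forces very little dependence among them, provided that a tolerance is allowed and the optimal pair may first be moved. Geometrically, within polylogarithmic distance of any interior point of a polyhedron there is a point where, in all but a small constant fraction of its dimensions, the polyhedron looks like the corner of an orthant up to an inverse polynomial error. Distance is measured here by the logarithms of the slacks, and the bound does not involve the data.

The stronger goal is to find an exactly optimal basis in polylogarithmic parallel time, and we have not reached it. Theorem 0.1(b) shows that the tolerance cannot simply be removed from our statement. A violation of relative size θ must still be repaired, and one repair may cause another. We also do not know whether all d defects can be made θ-free within polylogarithmic distance; our bound for that case is polynomial. Finally, the exponent in R is large, and we do not propose the algorithm as a practical replacement for crossover.
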